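# Negative Curvature Separates Minimizing Gradient Norm from Minimizing Function Value

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, H-duality pairs methods that reduce function values with methods that reduce the squared gradient norm, and both tasks have the optimal rate $N^{-2}$. We study the two tasks for smooth geodesically convex functions on Hadamard manifolds with sectional curvature at least $-K$. We determine both first-order oracle complexities up to absolute constants, in the worst case over such manifolds of all dimensions. Fix $K>0$. Under a bound on the initial distance, the function value keeps the rate $N^{-2}$. Under a bound on the initial function gap, the optimal rate for the squared gradient norm is $N^{-4/3}$. Both complexities have the form $\min\{\sqrt{\zeta\kappa},\kappa\}$, where $\zeta$ measures curvature and $\kappa$ is the inverse relative accuracy. The lower bounds hold for randomized methods on high-dimensional hyperbolic spaces. The rate $N^{-4/3}$ is attained by restarting an explicit geodesic method with time-reversed dissipation.

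## 1 Introduction

Making the function value of a smooth convex function small and making its gradient small call for different methods, but in Euclidean space the two tasks are equally hard. Kim, Ozdaglar, Park, and Ryu [1] explained this through H-duality. Reversing the dissipation of a method in time turns a suitable proof of a function-value bound into a proof of a gradient bound with the same rate.

The gradient bound assumes only that the initial function gap is bounded. A minimizer may be very far away, or may not exist. This is the situation in operator and tensor scaling, where one seeks a small gradient of a convex function on a manifold of nonpositive curvature [15]. On such manifolds, the known accelerated guarantees deteriorate with the distance to a minimizer. It is therefore unclear how much of the dual acceleration survives.

**Contribution.** We answer this question for dimension-free guarantees under a lower bound on curvature. With smoothness, initial gap, and curvature bound fixed, finding a gradient of norm $\varepsilon$ takes $\Theta(\varepsilon^{-3/2})$ queries. This lies strictly between the Euclidean $\varepsilon^{-1}$ and the $\varepsilon^{-2}$ of gradient descent. The same arguments give the complexity of reducing function values, including its dependence on curvature, and close the gap left for smooth geodesically convex optimization in [14]. None of our bounds contains a logarithmic factor.

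### 1.1 Preliminaries and Notation

For $K>0$, let $\mathcal M_K$ be the class of finite-dimensional, complete, simply connected Riemannian manifolds with sectional curvature in $[-K,0]$. On such a manifold, $\exp_x$ has a global inverse $\log_x$, and balls are geodesically convex. The function $h_u=\frac12d(\cdot,u)^2$ has gradient $-\log_xu$ at $x$. The Hessian and Rauch comparison theorems [21] give

$$\nabla^2h_u(x)\preceq 1+\min\{Kr^2/3,\ \sqrt K\,r\}\qquad\text{if } d(x,u)\le r,\tag{G1}$$

$$d(\exp_xv,\exp_xw)\le\frac{\sinh(\sqrt K r)}{\sqrt K r}\|v-w\|\qquad\text{if }\|v\|,\|w\|\le r.\tag{G2}$$

We call $f$ *$L$-smooth convex* if it is convex along geodesics and its gradient is $L$-Lipschitz with respect to parallel transport. Then

$$0\le f(\exp_xv)-f(x)-\langle\nabla f(x),v\rangle\le\tfrac L2\|v\|^2 .$$

Write $f_\star=\inf f$ and $x^+=\exp_x(-\nabla f(x)/L)$, so that $f(x^+)\le f(x)-\|\nabla f(x)\|^2/(2L)$. We consider the two problems of [1].

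- **(P1)** Find $x$ with $f(x)-f_\star\le\delta$, given $x_0$ within distance $R$ of a minimizer $x_\star$.
- **(P2)** Find $y$ with $\|\nabla f(y)\|\le\varepsilon$, given $y_0$ with $f(y_0)-f_\star\le\Delta$.

Their dimensionless parameters are

$$\kappa_1=\frac{LR^2}{\delta},\quad \zeta_1=1+\sqrt K R,\qquad\qquad \kappa_2=\frac{L\Delta}{\varepsilon^2},\quad \zeta_2=1+\sqrt K\,\frac{\Delta}{\varepsilon}.$$

A *method* knows the manifold and the parameters. It may query $(f(x),\nabla f(x))$ at arbitrary, adaptively chosen points, and only queries are counted. Let $N_i$ be the least $N$ such that, on every $M\in\mathcal M_K$, some method solves (P$i$) with at most $N$ queries for every admissible $f$. A randomized method must succeed with probability at least $1/2$ on each $f$.

The letters $c,C$ and the symbols $O,\Theta,\asymp$ refer to positive absolute constants, unless parameters are declared fixed.

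### 1.2 Prior works

OGM-G [2] and FISTA-G [3] solve the Euclidean (P2) with $O(\sqrt{\kappa_2})$ queries, and [7] analyzes their continuous-time counterpart. H-duality [1] has been extended to mirror-descent-type methods [4] and to more general proof structures [5]. Near-optimal gradient rates in $\ell_p$ spaces are given in [6]. All of these works use linear structure.

Riemannian acceleration for (P1) is developed in [8, 9, 10, 11], among others. The differential equation of [9] already has a rate of order $\zeta_1R^2/t^2$ on bounded domains. The discrete guarantees in these works are local, assume bounded iterates, or lose logarithms and further powers of $\zeta_1$.

Hamilton and Moitra [12] and Criscitiello and Boumal [13] showed that negative curvature obstructs acceleration. The work closest to ours is [14]. Its lower bounds for smooth convex functions concern deterministic methods and do not exceed the order $\zeta_1+\sqrt{\kappa_1}$. A bound of this additive form for (P2) would have order $1/\varepsilon$, and so would not exclude the Euclidean rate. We prove the product bound $\sqrt{\zeta\kappa}$.

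Several of our ingredients are borrowed. The tridiagonal quadratic is classical [16], and our treatment of randomized queries is a version of the block Krylov argument of [17]. Our momentum coefficients and weights are a small modification of those of FISTA-G. Extrapolating through the last two iterates on a manifold appears in [18]. Working on regions of constant size appears in [11], and restarting after sufficient progress appears in [19].

## 2 Complexity under negative curvature

### 2.1 A quadratic hidden in hyperbolic space

Represent hyperbolic space of curvature $-1$ as $\{(z,t):z\in\mathbb R^n,\ t>0\}$ with metric $(|dz|^2+dt^2)/t^2$. Let

$$q(z)=\langle z-z_\star,A(z-z_\star)\rangle,\qquad \mu I\preceq A\preceq I,\quad \mu>0 .$$

The function $\log t$ decreases at unit speed down every vertical line, but it is concave. The following observation lets us repair this with a term that depends on $z$ only through $q$.

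**Lemma 1.** *Along every unit-speed geodesic, with $v=z'/t$,*

$$(\log t)''=-|v|^2,\qquad \mu|v|^2\le\Big(\log\big(1+q(z)/t^2\big)\Big)''\le4 .$$

Thus $\log(1+q(z)/t^2)+\mu\log t$ is smooth and convex, and it has slope $\mu$ along the vertical line over $z_\star$. A query reveals no more than $q(z)$ and $\nabla q(z)$.

This suggests where the product bound comes from. Following the line for a distance $r$ requires locating $z_\star$ to relative precision about $e^{-r}$. For a hard quadratic, that takes about $r/\sqrt\mu$ queries.

### 2.2 Complexity theorem

**Theorem 1.** *Let $K>0$ and $i\in\{1,2\}$, and suppose $\kappa_i$ exceeds an absolute constant. Then*

$$N_i\asymp\min\big\{\sqrt{\zeta_i\kappa_i},\ \kappa_i\big\}.$$

*The upper bound is attained by deterministic methods, and the lower bound holds for randomized methods. If $\kappa_i\ge C\zeta_i$, the lower bound holds on a hyperbolic space of curvature exactly $-K$ and dimension $O(N_i^3)$.*

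Solving for the accuracy gives the rates.

**Corollary 1.** *For $N$ larger than an absolute constant, the best guarantees achievable with $N$ queries uniformly over $\mathcal M_K$ are*

$$\text{(P1):}\quad \delta\asymp\min\left\{\frac{LR^2}{N},\ \frac{(1+\sqrt KR)LR^2}{N^2}\right\},$$

$$\text{(P2):}\quad \varepsilon^2\asymp\min\left\{\frac{L\Delta}{N},\ \frac{L\Delta}{N^2}+\frac{(KL^2\Delta^4)^{1/3}}{N^{4/3}}\right\}.$$

### 2.3 Proof outline of Theorem 1

One family of functions gives both lower bounds. We modify the function of Section 2.1 so that it has a minimizer, and take $q$ to be a randomly rotated tridiagonal quadratic.

**Theorem 2.** *Let $K,L,r>0$, $\zeta=1+\sqrt Kr$, and $0<\nu\le L/(480\zeta)$. There are a hyperbolic space of curvature $-K$ and dimension $O((\zeta L/\nu)^{3/2})$, a point $x_0$, and a distribution over $C^\infty$, $L$-smooth convex functions $f$ with minimizers $x_\star$ such that:*

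1. *$d(x_0,x_\star)\le2r$ and $f(x_0)-f_\star\le50\nu r^2$.*
2. *$f$ is $\nu$-strongly convex on the ball of radius $r+K^{-1/2}$ about $x_\star$, and this ball contains $x_0$.*
3. *The output $\hat x$ of any method making at most $\sqrt{\zeta L/\nu}/88$ queries satisfies, with probability at least $9/10$,*

$$d(\hat x,x_\star)\ge r/2,\qquad f(\hat x)-f_\star\ge\nu r^2/8,\qquad\|\nabla f(\hat x)\|\ge\nu r/2 .$$

Likewise, one routine gives both accelerated upper bounds. A run with time-reversed dissipation that lowers $f$ by at most $D$ satisfies its Euclidean gradient bound up to an error $O(KD^2)$. We choose $D$ to make this error harmless and restart whenever $f$ drops by $D$. For (P2), this takes $O(\zeta_2)$ runs of length $O(\sqrt{\kappa_2/\zeta_2})$. For (P1), we also control the distance to a minimizer.

Appendix A proves Lemma 1 and Theorem 2. Appendix B analyzes one run, and Appendix C completes the proof of Theorem 1.

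### 2.4 Applications of the complexity theorem

**What remains of H-duality.** Fix $K,L,R,\Delta$. By Corollary 1, no transformation of methods can carry dimension-free $N^{-2}$ guarantees for (P1) to dimension-free $N^{-2}$ guarantees for (P2). The two complexities nevertheless agree under the substitution

$$(R,\delta)=(\Delta/\varepsilon,\ \Delta).$$

The final gap of one problem is the initial gap of the other, and the corresponding radius grows as $\varepsilon\to0$. In Euclidean space, scale invariance makes this growth irrelevant.

**Optimality of gradient descent.** If $\sqrt K\ge L/\varepsilon$, then $\zeta_2\ge\kappa_2$ and $N_2\asymp L\Delta/\varepsilon^2$. Gradient descent achieves this even without convexity. Over all Hadamard manifolds, convexity therefore does not improve the worst-case order for (P2).

**Scaling problems.** The first-order algorithm of [15] solves instances of (P2) on totally geodesic submanifolds of the positive definite matrices in $O(L\Delta/\varepsilon^2)$ iterations. There $K$ is an absolute constant. In exact arithmetic, the method of Section 4 needs $O(\sqrt{L\Delta}/\varepsilon+\sqrt L\,\Delta/\varepsilon^{3/2})$ iterations.

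## 3 Time-reversed dissipation in continuous time

The error $KD^2$ is easiest to see for the differential equation

$$\nabla_t\dot Y+\frac{3}{T-t}\dot Y+\nabla f(Y)=0,\qquad \dot Y(0)=0,\qquad 0\le t<T .$$

Without its curvature term, the next bound is the Euclidean one of [1, 7].

**Proposition 1.** *Let $f$ be $L$-smooth convex and bounded below on $M\in\mathcal M_K$. Then $Y$ extends continuously to $T$, and with $D=f(Y(0))-f(Y(T))$,*

$$\|\nabla f(Y(T))\|^2\le\frac{8D}{T^2}+\frac{8}{27}KD^2 .$$

*Proof.* Put $\tau=T-t$. The energy $f(Y)+\frac12\|\dot Y\|^2$ has derivative $-3\|\dot Y\|^2/\tau$. Hence the speed is bounded and $u=Y(T)$ exists. Let $g=\nabla f(u)$.

In a parallel frame, $(\dot Y/\tau^3)'=-\nabla f(Y)/\tau^3$. Integration gives $\dot Y/\tau\to-g/2$, and then $\log_uY=\tau^2g/4+o(\tau^2)$. In particular, $\int_0^T\|\dot Y\|^2\tau^{-1}dt=D/3$. By Cauchy–Schwarz, $d(Y,u)^2\le D\tau^2/6$.

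Define

$$\mathcal V(t)=\frac{f(Y)-f(u)+\frac12\|\dot Y\|^2}{\tau^2}-\frac{2\langle\log_Yu,\dot Y\rangle}{\tau^3}.$$

Then $\mathcal V(0)=D/T^2$ and $\mathcal V(t)\to\|g\|^2/8$ as $t\to T$. Convexity and (G1) give

$$\dot{\mathcal V}=\frac2{\tau^3}\Big(f(Y)-f(u)+\langle\nabla f(Y),\log_Yu\rangle+\nabla^2h_u[\dot Y,\dot Y]-\|\dot Y\|^2\Big)\le\frac{KD}{9}\,\frac{\|\dot Y\|^2}{\tau}.$$

Integrating over $[0,T)$ proves the claim. ∎

## 4 New method efficiently reducing gradient norm: (GRM)

Define

$$\theta_0=3,\qquad\theta_{m+1}=1+\sqrt{1+(\theta_m-\tfrac12)^2},\qquad\beta_k=\frac{\theta_{N-k}-1}{\theta_{N-k+1}}\quad(0\le k\le N).$$

The *geodesic reversed momentum* method starts from $y_0$, sets $y_{-1}^+=y_0$, and iterates

$$y_k=\exp_{y_{k-1}^+}\!\big(-\beta_k\log_{y_{k-1}^+}y_{k-2}^+\big),\qquad k=1,\dots,N.\tag{GRM}$$

It uses no parallel transport and solves no subproblem. Its friction $1-\beta_k$ is approximately $3/(N-k)$.

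**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $f$ be $L$-smooth convex on $M\in\mathcal M_K$, and let $D>0$ satisfy $KD(N+1)\le L/20$. Then either $f(y_k^+)<f(y_0)-D$ for some $k\le N$, or*

$$\|\nabla f(y_N)\|^2\le C_0\left(\frac{LD}{(N+1)^2}+KD^2\right).$$

A *$(D,\varepsilon)$-run* is (GRM) with $N+1=\lceil\sqrt{2C_0LD}/\varepsilon\rceil$, stopped at the first $k$ with $f(y_k^+)<f(y_0)-D$. If such a $k$ exists, the run *descends* and returns $y_k^+$. Otherwise it returns $y_N$. Each step takes two queries. Put $C_1=\sqrt{60C_0}$.

**Corollary 2.** *Suppose that*

$$\varepsilon^2\le LD\qquad\text{and}\qquad C_1\sqrt KD\le\varepsilon.\tag{1}$$

*Then a $(D,\varepsilon)$-run makes $O(\sqrt{LD}/\varepsilon)$ queries and either descends or returns a point with gradient norm at most $\varepsilon$. If $\kappa_2\ge C_1\zeta_2$, then taking $D=\Delta/(C_1\zeta_2)$ and restarting after each descent solves (P2) with $O(\sqrt{\zeta_2\kappa_2})$ queries.*

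*Proof.* By (1), $N+1\le2\sqrt{2C_0LD}/\varepsilon$ and $KD\le\varepsilon^2/(60C_0D)$. Therefore

$$KD(N+1)\le\frac{2\sqrt{2C_0}}{60C_0}\,\frac{\varepsilon}{\sqrt{LD}}\,L\le\frac L{20}.$$

Theorem 3 applies, and each of its two terms is at most $\varepsilon^2/2$.

The stated choice of $D$ satisfies (1). At most $\Delta/D=C_1\zeta_2$ runs can descend, and each run costs $O(\sqrt{\kappa_2/\zeta_2})$ queries. ∎

## 5 Conclusion

We determined the dimension-free complexity of reducing function values and gradients on Hadamard manifolds with curvature bounded below. Negative curvature preserves the exponent $2$ for the first task and lowers it to $4/3$ for the second. Time-reversed dissipation still gives an optimal method, provided it is restarted. A natural next question is whether the exponent $4/3$ is also optimal on positive definite matrices, or for the particular objectives of scaling problems.

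## A Proof of Theorem 2

### A.1 Proof of Lemma 1

Put $\alpha=t'/t$, so that $\alpha^2+|v|^2=1$. The geodesic equations are

$$\alpha'=-|v|^2,\qquad v'=\alpha v .$$

The first is the claimed identity for $\log t$. For $w=(z-z_\star)/t$, they give $w'=v-\alpha w$ and $w''=w$.

Set

$$\rho=\langle w,Aw\rangle=q(z)/t^2,\qquad b=\langle w,Av\rangle,\qquad\eta=\langle v,Av\rangle .$$

Then

$$\rho'=2(b-\alpha\rho),\qquad \rho''=2\langle w',Aw'\rangle+2\rho=2\big(\eta-2\alpha b+2\alpha^2\rho+\rho|v|^2\big).$$

It follows that

$$(1+\rho)^2\big(\log(1+\rho)\big)''=2(1+\rho)\big(\eta+\rho|v|^2\big)+\Big[4\alpha^2\rho-4\alpha b(1-\rho)-4b^2\Big].$$

Since $|v|^2\ge\eta$, the first term is at least $2(1+\rho)^2\eta$. The bracket vanishes if $\rho=0$. If $\rho>0$, it equals

$$\frac{(2\alpha\rho-b(1-\rho))^2}{\rho}-\frac{b^2(1+\rho)^2}{\rho}\ \ge\ -(1+\rho)^2\eta,$$

because $b^2\le\rho\eta$. Hence $(\log(1+\rho))''\ge\eta\ge\mu|v|^2$.

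For the upper bound, $\langle w',Aw'\rangle\le(|v|+|\alpha|\sqrt\rho)^2\le1+\rho$. Therefore $(\log(1+\rho))''\le\rho''/(1+\rho)\le4$. ∎

### A.2 Construction of the functions

Rescale the metric and the function so that $K=1$ and $L=5$. Then $\zeta=1+r$. Define

$$\mu=6\zeta\nu\le\tfrac1{16},\qquad\lambda=1-2\sqrt\mu,\qquad\sigma=e^r-1,$$

$$N=\Big\lfloor\frac{\zeta}{16\sqrt\mu}\Big\rfloor,\qquad\ell=N+\lceil\mu^{-1/2}\rceil,\qquad m=40\ell(N+1).$$

Since $16\sqrt{30}<88$, it suffices to treat methods with $N$ queries. From $e^{-4\sqrt\mu}\le\lambda\le e^{-2\sqrt\mu}$ we get

$$\lambda^N\ge e^{-\zeta/4},\qquad\lambda^{2(\ell-N)}\le e^{-4}.\tag{2}$$

Let $4T$ be the $\ell\times\ell$ tridiagonal matrix with diagonal $(1,1+\lambda^2,\dots,1+\lambda^2,1)$ and adjacent entries $-\lambda$. Gershgorin's theorem gives $\mu I\preceq T\preceq I$. Define $a\in\mathbb R^\ell$ by $a_j=\sigma\sqrt{1-\lambda^2}\,\lambda^{j-1}$. Direct calculation gives

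$$Ta=\tfrac14(1-\lambda^2)a_1e_1,\qquad|a|\le\sigma,\qquad\langle a,Ta\rangle=\tfrac14\sigma^2(1-\lambda^2)^2\le4\mu\sigma^2.\tag{3}$$

Identify $\mathbb R^n$, where $n=\ell m$, with the $\ell\times m$ matrices under the Frobenius norm. Let $U$ be a uniformly random orthogonal transformation of $\mathbb R^n$, and set

$$Az=U\big(T\cdot U^{-1}z\big),\qquad z_\star=U(ae_1^{\mathsf T}).$$

With $q$ as in Section 2.1 and $\chi(s)=\sqrt{\zeta^2+s^2}$, define

$$f(z,t)=\log\Big(1+\frac{q(z)}{t^2}\Big)+\frac\mu2\,\chi(\log t),\qquad x_0=(0,e^r).$$

Both terms are minimized at $x_\star=(z_\star,1)$. The dimension is $n+1=O((\zeta/\sqrt\mu)^3)$, as required.

**Smoothness and convexity.** Along a unit-speed geodesic, the second term has second derivative $\frac\mu2(\chi''\alpha^2-\chi'|v|^2)$. We have $|\chi'|\le1$ and $0<\chi''\le1$. Lemma 1 therefore gives

$$\tfrac\mu2\big(|v|^2+\chi''\alpha^2\big)\le f''\le5 .$$

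Within distance $\zeta$ of $x_\star$ we have $|\log t|\le\zeta$, so $\chi''\ge1/(3\zeta)$. On that ball, $f''\ge\mu/(6\zeta)=\nu$.

**The initial point.** Moving horizontally and then vertically shows that

$$d(x_0,x_\star)\le\sigma e^{-r}+r\le\min\{1,r\}+r .$$

By (3) and the inequality $\min\{1,r\}^2\le2r^2/\zeta$,

$$f(x_0)-f_\star\le4\mu\sigma^2e^{-2r}+\frac{\mu r^2}{4\zeta}\le\frac{33\mu r^2}{4\zeta}\le50\nu r^2 .$$

This proves statements 1 and 2.

### A.3 What the queries reveal

By conditioning on its random choices, we may assume that the method is deterministic. Let $z_1,\dots,z_N$ be the horizontal coordinates of its queries, and let $z_{N+1}$ be that of its output. The $j$th answer is determined by the query point, $q(z_j)$, and $\nabla q(z_j)$.

We sample $U$ gradually, using independent standard Gaussian $\ell\times m$ matrices $\xi_1,\dots,\xi_{N+1}$. Let $S_j\subset\mathbb R^m$ be the span of the rows of $\xi_1,\dots,\xi_j$. Put $V_0=\{0\}$ and

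$$V_j=\operatorname{span}\{e_1e_1^{\mathsf T},\dots,e_je_1^{\mathsf T}\}+\{Z:\text{all rows of }Z\text{ lie in }S_j\}.$$

We maintain the following invariant after $j$ queries. The matrices $\xi_1,\dots,\xi_j$ and the restriction $U|_{V_j}$ have been sampled, and they determine the first $j$ answers. Conditionally on them, $U$ is uniform among the orthogonal extensions of $U|_{V_j}$.

Assume the invariant for $j-1$. Then $z_j$ is determined. Write $z_j=UZ+z^\perp$ with $Z\in V_{j-1}$ and $z^\perp\perp UV_{j-1}$. Conditionally, $U^{-1}z^\perp$ is uniform on the sphere of radius $|z^\perp|$ in $V_{j-1}^\perp$. We may therefore sample it by drawing $\xi_j$, projecting onto $V_{j-1}^\perp$, and rescaling. This gives

$$U^{-1}z_j\in V_{j-1}+\mathbb R\xi_j\subset V_j.\tag{4}$$

Next, sample $U$ on the rest of $V_j$ from its conditional law. Both steps leave the remaining extension uniform.

Since $T$ is tridiagonal, (3) and (4) imply $T(U^{-1}z_j-ae_1^{\mathsf T})\in V_j$. The sampled data thus determine $q(z_j)$ and $\nabla q(z_j)$, which proves the invariant for $j$.

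The argument for (4) also applies to the output. Let $P$ be the coordinate projection of $\mathbb R^\ell$ onto the indices larger than $N$, and let $Q$ be the orthogonal projection onto $S_{N+1}^\perp$. The contraction $Z\mapsto PZQ$ annihilates $V_N+\mathbb R\xi_{N+1}$. Hence

$$|z_{N+1}-z_\star|\ge|Pa|\,|Qe_1| .$$

By (2), $|Pa|^2\ge(1-e^{-4})\sigma^2\lambda^{2N}$. The subspace $S_{N+1}$ is uniformly distributed and has dimension $m/40$, so $\mathbb E(1-|Qe_1|^2)=1/40$. By Markov's inequality, $|Qe_1|^2\ge3/4$ with probability at least $9/10$. On this event, using $\sigma=2e^{r/2}\sinh(r/2)$,

$$|z_{N+1}-z_\star|\ge\frac{\sigma e^{-(1+r)/4}}{\sqrt2}\ge\sinh(r/2).$$

Finally,

$$\cosh d\big((z,t),x_\star\big)=\frac{|z-z_\star|^2+t^2+1}{2t}\ge\sqrt{1+|z-z_\star|^2},$$

so $d(\hat x,x_\star)\ge r/2$. On the geodesic from $x_\star$ to $\hat x$, we have $f''\ge\nu$ for the first $r/2$ units of length and $f''\ge0$ afterwards. Integrating once and twice gives the other two bounds in statement 3. ∎

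## B Proof of Theorem 3

Dividing $f$ and $D$ by $L$, assume $L=1$. Write

$$p_{-1}=p_0=y_0,\quad p_{k+1}=y_k^+,\quad g_k=\nabla f(y_k),\quad F_k=f(p_k),\quad E_k=\tfrac12d(p_k,p_{k-1})^2 .$$

The point $p_k$ lies on the geodesic from $p_{k-1}$ to $y_k$, and $d(y_k,p_k)=\beta_k\sqrt{2E_k}$. The triangle inequality gives

$$\|g_k\|^2\le4(E_k+E_{k+1}).\tag{5}$$

Throughout this appendix, $m=N-k$. The recursion for $\theta$ implies

$$\tfrac12\le\theta_{m+1}-\theta_m\le\tfrac12+\tfrac1{m+5}.\tag{6}$$

In particular, $\theta_{m+1}\le3.7(m+1)$ and $1-\beta_k^2\ge1-\beta_k\ge\frac{2}{5(m+1)}$. The assumption on $D$ then gives

$$4KD\le\tfrac15,\qquad1-4KD-\beta_k^2\ge\frac1{5(m+1)}.\tag{7}$$

**Lemma 2 (energy).** *Let $j\le N+1$, and suppose $F_k\ge F_0-D$ for all $k\le j$. Then for $0\le k<j$ we have $\|g_k\|^2\le8D$, $E_{k+1}\le\frac54D$, and*

$$F_{k+1}+(1-4KD)E_{k+1}\le F_k+\beta_k^2E_k.\tag{8}$$

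*Proof.* We use induction with the hypothesis $F_k+\beta_k^2E_k\le F_0$, which holds for $k=0$. Let $v=\log_{y_k}p_k$. Convexity gives $F_k\ge f(y_k)+\langle g_k,v\rangle$, and smoothness gives $F_{k+1}\le f(y_k)-\frac12\|g_k\|^2$. Hence

$$F_{k+1}+\tfrac12\|g_k+v\|^2\le F_k+\tfrac12\|v\|^2=F_k+\beta_k^2E_k\le F_0 .$$

Both $\|v\|^2$ and $\|g_k+v\|^2$ are therefore at most $2D$, and $\|g_k\|^2\le8D$.

Apply (G2) to $v$ and $-g_k$ with radius $\sqrt{8D}$. Since $(\sinh s/s)^2\le1+s^2/2$ for $0<s\le1$, we obtain

$$(1-4KD)E_{k+1}\le\tfrac12\|g_k+v\|^2 .$$

This proves (8) and the bound on $E_{k+1}$. For $k<N$, (7) and (8) give the hypothesis at $k+1$. ∎

**Lemma 3 (distance).** *Let $u\in M$ and $h_k=h_u(p_k)$. If $\nabla^2h_u\preceq Z$ on a ball containing $p_{k-1}$, $y_k$, and $p_{k+1}$, then*

$$h_{k+1}-h_k\le\beta_k(h_k-h_{k-1})+f(u)-f(y_k)+Z\Big(\beta_k(1+\beta_k)E_k+\tfrac12\|g_k\|^2\Big).\tag{9}$$

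*Proof.* Parametrize the geodesic through $p_{k-1},p_k,y_k$ so that these points occur at times $-1,0,\beta_k$. Let $h'$ be the derivative of $h_u$ along it at time $0$. Then

$$h_u(y_k)\le h_k+\beta_kh'+Z\beta_k^2E_k,\qquad h_{k-1}\le h_k-h'+ZE_k .$$

Along the gradient step, convexity of $f$ gives

$$h_{k+1}\le h_u(y_k)+\langle g_k,\log_{y_k}u\rangle+\tfrac Z2\|g_k\|^2\le h_u(y_k)+f(u)-f(y_k)+\tfrac Z2\|g_k\|^2 .$$

Add these three inequalities with weights $1,\beta_k,1$. ∎

We now prove the theorem. Assume that $F_k\ge F_0-D$ for all $k\le N+1$.

**Total dissipation.** Summing (8) and using (7) gives

$$E_{N+1}+\sum_{k=1}^N\frac{E_k}{m+1}\le5D,\qquad\text{and so}\qquad\sum_{k=0}^N\frac{E_k+E_{k+1}}{m+1}\le10D.\tag{10}$$

**Comparison with the last iterate.** As in the dual energy function of [1], we compare with the terminal point $u=p_{N+1}$. By Lemma 2, the points $p_{k-1},y_k,p_{k+1}$ lie within distance $(m+2)\sqrt{5D/2}$ of $u$. By (G1), we may take $Z=1+KD(m+2)^2$ in (9). Using (5) and $f(y_k)\ge F_{k+1}+\frac12\|g_k\|^2$, we obtain

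$$\begin{aligned}&F_{k+1}-F_{N+1}+(h_{k+1}-h_k)-\beta_k(h_k-h_{k-1})\\&\qquad\le\beta_k(1+\beta_k)E_k+4KD(m+2)^2(E_k+E_{k+1}).\end{aligned}\tag{11}$$

**The weights.** Define

$$a_N=1,\qquad a_{k-1}=\beta_ka_k,\qquad b_k=(\theta_m-1)a_k .$$

Then $b_N=2$, and $b_{k+1}=\theta_ma_k=a_k+b_k$ for $k<N$. For $1\le k\le N$, the recursion for $\theta$ gives

$$\begin{aligned}c_k&:=b_{k-1}-b_k\beta_k^2-a_k\beta_k(1+\beta_k)\\&=\frac{a_{k-1}}{\theta_{m+1}}\big(\theta_{m+1}^2-2\theta_{m+1}-\theta_m^2+\theta_m\big)=\frac{a_{k-1}}{4\theta_{m+1}}>0 .\end{aligned}$$

In particular, $c_N=1/(2\theta_1^2)$ is an absolute constant.

By (6), $\theta_i=i/2+O(\log(i+2))$, so $\sum_{i=1}^m1/\theta_i\ge2\log(m+1)-C$. Since $b_k=2\prod_{i=1}^m(1-1/\theta_i)$, it follows that

$$b_k\le\frac C{(m+1)^2},\qquad a_k\le\frac C{(m+1)^3}.\tag{12}$$

**Summation.** Multiply (8) by $b_k$ and (11) by $a_k$, and sum over $k=0,\dots,N$. The function values telescope to $-b_0(F_0-F_{N+1})$. The distance terms telescope to $h_{N+1}-h_N=-E_{N+1}$. What remains is

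$$E_{N+1}+\sum_{k=1}^Nc_kE_k\le b_0D+4KD\sum_{k=0}^N\Big(b_kE_{k+1}+a_k(m+2)^2(E_k+E_{k+1})\Big).$$

By (10) and (12), the right side is at most $C\big(D/(N+1)^2+KD^2\big)$. By (5), the left side is at least $c\|g_N\|^2$. ∎

## C Proof of Theorem 1

### C.1 Lower bounds

Apply Theorem 2 with

$$r=\frac R2,\quad\nu=\frac{64\delta}{R^2}\quad\text{for (P1)},\qquad\qquad r=\frac{\Delta}{200\varepsilon},\quad\nu=\frac{800\varepsilon^2}{\Delta}\quad\text{for (P2)}.$$

In each case $\zeta\asymp\zeta_i$ and $L/\nu\asymp\kappa_i$. The hypothesis on $\nu$ thus holds when $\kappa_i\ge C\zeta_i$.

The functions are admissible by statement 1. By statement 3, a method with at most $c\sqrt{\zeta_i\kappa_i}$ queries has error at least twice the target with probability at least $9/10$. By averaging, the same holds for some fixed function.

If $2C\le\kappa_i<C\zeta_i$, choose $K'\in(0,K)$ so that the corresponding parameter is $\zeta_i'=\kappa_i/C$. Since $\mathcal M_{K'}\subset\mathcal M_K$, the preceding argument gives $N_i\ge c\kappa_i$.

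### C.2 Upper bound for (P2)

If $\kappa_2\ge C_1\zeta_2$, use Corollary 2. Otherwise use gradient descent. Each step from a point with gradient norm above $\varepsilon$ lowers $f$ by more than $\varepsilon^2/(2L)$, so $O(\kappa_2)$ queries suffice. In this second case, $\kappa_2=O(\sqrt{\zeta_2\kappa_2})$ as well.

### C.3 Upper bound for (P1)

Assume $L=1$, write $\zeta=\zeta_1$, and put $C_2=\max\{500,24C_1\}$.

**Initialization.** Run the Riemannian Frank–Wolfe method [20] on the closed ball $B$ of radius $R$ about $x_0$:

$$u_k\in\operatorname*{argmin}_{u\in B}\langle\nabla f(x_k),\log_{x_k}u\rangle,\qquad x_{k+1}=\exp_{x_k}(\tau_k\log_{x_k}u_k),\qquad\tau_k=\frac2{k+2}.$$

The iterates stay in $B$. Convexity and smoothness give

$$f(x_{k+1})-f_\star\le(1-\tau_k)(f(x_k)-f_\star)+2R^2\tau_k^2 .$$

Hence $f(x_k)-f_\star\le8R^2/(k+2)$ for $k\ge1$. This settles the case $\kappa_1\le C_2\zeta$.

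Otherwise, $O(\zeta)$ queries give a point within distance $2R$ of $x_\star$ whose gap is at most $\Gamma_0=R^2/(C_2\zeta)$.

**Halving the gap.** Suppose $d(w_0,x_\star)\le2R$ and $f(w_0)-f_\star\le\Gamma\le\Gamma_0$. Set

$$D=\frac{\Gamma}{C_2\zeta},\qquad\varepsilon=\frac{\Gamma}{24R}.$$

These parameters satisfy (1), and $\sqrt D\le R/500$. Generate $w_1,w_2,\dots$ as follows.

- If $\|\nabla f(w_i)\|^2>2D$, set $w_{i+1}=\exp_{w_i}(-\tau\nabla f(w_i))$ with $\tau=2D/\|\nabla f(w_i)\|^2$.
- Otherwise perform a $(D,\varepsilon)$-run from $w_i$. If it descends, let $w_{i+1}$ be its output. If it does not, stop and set $J=i$.

Each transition lowers $f$ by at least $D$, so $J\le C_2\zeta$. The total cost is $O(\zeta\sqrt D/\varepsilon)=O(\sqrt{\zeta R^2/\Gamma})$.

**Claim.** *If $d(w_i,x_\star)\le2R$ and $f(w_i)-f_\star>\Gamma/4$, then $i<J$ and $d(w_{i+1},x_\star)\le2R$.*

*Proof.* By (G1), $\nabla^2h_{x_\star}\preceq3\zeta$ within distance $3R$ of $x_\star$.

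In the first case, the step has length at most $\sqrt{2D}$. It changes $h_{x_\star}$ by at most $\tau(-\Gamma/4+3\zeta D)\le0$.

In the second case, use the notation of Appendix B and consider any executed step $k$. The run has not stopped earlier, so Lemma 2 applies with $j=k$. Together with the Lipschitz continuity of the gradient, it gives

$$d(p_k,p_{k-1})\le1.6\sqrt D,\qquad\|\nabla f(p_k)\|\le6\sqrt D,\qquad\|g_k\|\le8\sqrt D .$$

For $k=0$, these follow from $\|\nabla f(w_i)\|^2\le2D$. By convexity, $f(y_k)\ge F_k-10D\ge f(w_i)-11D$.

If $p_{k-1}$ and $p_k$ are within $2R$ of $x_\star$, then $y_k$ and $p_{k+1}$ are within $3R$. Lemma 3 with $u=x_\star$ then gives

$$h_{k+1}-h_k\le\beta_k(h_k-h_{k-1})-\Gamma/4+115\zeta D\le\beta_k(h_k-h_{k-1}).$$

Since $h_0=h_{-1}$, induction shows that $h_k$ is nonincreasing throughout the run, including its last step.

Moreover, convexity gives $\|g_k\|\ge(\Gamma/4-11D)/(3R)>\varepsilon$ at every executed step. By Corollary 2, the run descends. ∎

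The claim implies that some $w_i$ has gap at most $\Gamma/4$, and hence so does $w_J$. Return the first $w_i$ with

$$f(w_i)\le f(w_J)+\Gamma/4 .$$

Its gap is at most $\Gamma/2$. All earlier points have gap above $\Gamma/4$, so the claim shows that it lies within $2R$ of $x_\star$.

**Total cost.** Repeat this procedure for $\Gamma=\Gamma_0,\Gamma_0/2,\dots$ as long as $\Gamma>\delta$. The costs form a geometric series with sum $O(\sqrt{\zeta\kappa_1})$. This also bounds the initialization cost, because $\kappa_1>C_2\zeta$. ∎

## D Limitations

The lower bounds use hyperbolic spaces whose dimension grows with the number of queries. We do not claim them in fixed dimension or on each individual negatively curved manifold. The methods assume exact arithmetic and known parameters. The initialization for (P1) solves subproblems that need no queries but may be expensive to compute. The method for (P2) needs only exponential and logarithm maps.
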